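# THE EXACT MINIMAX ERROR OF HEAVY-TAILED SPARSE LINEAR REGRESSION WITH A CORRELATED DESIGN AND A RECENTERED PENALIZED LAD ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qin and Zhang bound the error of a least absolute deviation (LAD) estimator with a weighted $\ell_1-\gamma\ell_2$ penalty by $C\sqrt{\kappa\log m/n}$. Their noise condition has one scale parameter $a$ and requires no moments. We find the best bound that any estimator can have under this condition, including its constant. For every well-conditioned and well-spread standardized design, the minimax error is asymptotically $(2/a)\sqrt{2\kappa\Psi/n}$, where $\Psi$ is an explicit packing exponent of small groups of correlated columns. It is attained by moving a penalized LAD solution to the center of a confidence set. For the correlation matrix $(\varrho^{|i-j|})$, correlation costs nothing to first order if and only if $\varrho\le1/2$. The proof also gives the exact minimax risk of well-conditioned fixed designs under Gaussian noise. For the penalized LAD model itself, we obtain an explicit rate-optimal bound at every stationary point.

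**Key words:** *sparse linear regression, penalized least absolute deviation, minimax constant, correlated design, stationary point*

**Mathematics Subject Classification:** *62J07, 62C20, 62G35, 90C26*

## 1 Introduction

Regression data often combine many variables, correlated regressors and heavy-tailed errors. We study the linear model

$$y=Ax^*+z,\qquad \|x^*\|_0\le\kappa<m, \tag{1.1}$$

where $A$ is a deterministic $n\times m$ matrix whose columns have Euclidean norm $\sqrt n$. The errors $z_i$ are i.i.d. and satisfy, for some $a>0$,

$$P(z_i>t)\le\frac1{2+at},\qquad P(z_i<-t)\le\frac1{2+at}\qquad\forall t\ge0. \tag{1.2}$$

The Gaussian, Laplace and Cauchy laws are of this kind.

Belloni and Chernozhukov [5] and Wang [21] analyzed the $\ell_1$ penalized LAD estimator, and condition (1.2) comes from [21]. Qin and Zhang [19] introduced the nonconvex model

$$\min_x\ \|y-Ax\|_1+\lambda\big(\|Wx\|_1-\gamma\|Wx\|_2\big), \tag{1.3}$$

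where $W=\mathrm{diag}(w_1,\dots,w_m)$ is positive. Their main result [19, Theorem 3.6] states that, under conditions on $A$ and for suitable $\gamma<1$, a global minimizer satisfies with high probability

$$\|\hat x-x^*\|_2\le C\sqrt{\kappa\log m/n}. \tag{1.4}$$

For convex penalties, $\log m$ can be lowered to $\log(em/\kappa)$. See [4] for least squares and [1, 10] for Lipschitz losses. Bounds at local solutions of nonconvex models are given in [17, 22], and the minimax dependence on the confidence level is studied in [18]. These results leave the optimal constant undetermined.

Under Gaussian noise, the constant is known for orthogonal designs [11] and isotropic Gaussian designs [13, 20]; see also [3] for sharp bounds on the Lasso. Guo, Ghosh, Weng and Maleki [13, Section 2.3] record non-orthogonal fixed designs as an open case.

We ask for the best possible right-hand side of (1.4) for a given matrix $A$. Let $\mathcal M_\delta(A)$ be the infimum of all $r$ for which some estimator satisfies $P(\|\hat x-x^*\|_2>r)\le\delta$ under every model (1.1)–(1.2). Let $N(t)$ be the largest number of vectors $v$ with pairwise disjoint supports such that

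$$1\le\|v\|_0\le\kappa,\qquad \|v\|_0\,\frac{\|Av\|_2^2}{n\|v\|_2^2}\le t,$$

and define

$$\Psi=\sup_{t>0}\ \frac1t\log\frac{N(t)}\kappa. \tag{1.5}$$

The coordinate vectors give $N(1)=m$, so $\Psi\ge\log(m/\kappa)$. Our results are the following.

(a) Let $\kappa\to\infty$ and $m/\kappa\to\infty$. Suppose that $A$ has centered columns, that its sparse eigenvalues are bounded above and below, and that it is well spread. The main theorem, Theorem 4.7, gives

$$\mathcal M_\delta(A)=(1+o(1))\,\frac2a\sqrt{\frac{2\kappa\Psi}{n}}. \tag{1.6}$$

The correlations need not be small, banded or stationary. We know of no earlier result that gives the constant for such designs under any noise law.

(b) If the sparse eigenvalues of $A^TA/n$ are at least $1/2$, then $\Psi=\log(m/\kappa)$. For Gaussian rows with covariance $(\varrho^{|i-j|})$, $0\le\varrho<1$, we find $\Psi\sim\log(m/\kappa)/\min\{1,2(1-\varrho)\}$.

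(c) For (1.3) itself, Theorem 3.2 gives a nonasymptotic bound at every stationary point and for every $\gamma\ge0$. It has the optimal rate. For nearly isometric designs it also has the optimal constant and the optimal dependence on $\delta$.

(d) Under standard Gaussian noise, the minimax mean squared error is $(2+o(1))\kappa\Psi/n$. This answers the question in [13] for designs with bounded sparse eigenvalues, when $\kappa\to\infty$.

The estimator behind (1.6) starts from a solution of (1.3). Its second stage uses $\kappa$, $a$ and the eigenvalue bounds, and we do not claim that it runs in polynomial time.

Section 2 collects tools and fixes the penalty level. Section 3 treats the stationary points of (1.3). Section 4 describes the second stage and proves (1.6). Section 5 gives applications, and Section 6 concludes.

**Notation.** We put

$$\sigma=\frac2a,\quad X=\frac A{\sqrt n},\quad G=X^TX,\quad L=\log\frac m\kappa,\quad R=\sqrt{\kappa L},\quad \tau=\sqrt{2\log\frac{em}\kappa}.$$

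For $T\subset[m]=\{1,\dots,m\}$, $v_T$ is the restriction of $v$ to $T$ and $G_T$ is the principal submatrix of $G$. We fix a set $\Lambda\supset\mathrm{supp}(x^*)$ with $|\Lambda|=\kappa$. A random vector $\zeta$ is called sub-Gaussian if $Ee^{\langle\zeta,v\rangle}\le e^{\|v\|_2^2/2}$ for all $v$. The $\omega_i$ are independent uniform signs, independent of everything else. Finally, $t_+=\max\{t,0\}$.

## 2 Preliminaries and Choice of Penalty Level

We use three known results. Part (a) below combines symmetrization with the contraction principle [16, Lemma 6.3 and Theorem 4.12]. Part (b) is from [6, Theorems 5.6 and 6.10], and part (c) is Jung's theorem [15].

**Lemma 2.1.** (a) *Let $(f_i,\chi_i)$ be independent pairs, where $\chi_i\ge0$ is bounded and $f_i$ is a $\chi_i$-Lipschitz function with $f_i(0)=0$. For compact $\mathcal T\subset\mathbb R^n$ and convex nondecreasing $\Phi\ge0$,*

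$$E\Phi\Big(\sup_{t\in\mathcal T}\Big|\sum_i\big(f_i(t_i)-Ef_i(t_i)\big)\Big|\Big)\le E\Phi\Big(4\sup_{t\in\mathcal T}\Big|\sum_i\omega_i\chi_it_i\Big|\Big).$$

(b) *Let $\zeta$ be standard Gaussian, or have independent coordinates that lie in intervals of length 2. If $f$ is convex and $K$-Lipschitz, then $P(f(\zeta)>Ef(\zeta)+t)\le e^{-t^2/(8K^2)}$ for $t>0$.*

(c) *A subset of $\mathbb R^m$ of diameter $d$ lies in a ball of radius $d/\sqrt2$.*

The next lemma compares the noise with the extremal law in (1.2).

**Lemma 2.2.** *The errors can be coupled with i.i.d. symmetric variables $z_i^\circ$, where $P(|z_i^\circ|\le t)=t/(\sigma+t)$, so that $z_i$ lies in the closed interval between $0$ and $z_i^\circ$.*

*Proof.* Let $F$ and $F_\circ$ be the two distribution functions. Condition (1.2) says that $F(t)\ge F_\circ(t)$ for $t\ge0$ and $F(t-)\le F_\circ(t)$ for $t\le0$. Apply both quantile functions to the same uniform variable. □

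**Lemma 2.3.** *Let $\chi_i\in\{0,1\}$ be independent, with $P(\chi_i=1)\le e^{-l}$ and $l\ge1$. Then $\sqrt{l/2}\,(\omega_i\chi_i)_i$ is sub-Gaussian.*

*Proof.* We have $Ee^{t\omega_i\chi_i}\le1+e^{-l}(\cosh t-1)$. For $|t|\ge l$ this is at most $e^{|t|}\le e^{t^2/l}$. For $|t|\le l$ it is at most $1+t^2/l^2\le e^{t^2/l}$, because $(\cosh t-1)/t^2$ increases with $|t|$. □

The penalty level comes from the following bound. Its proof uses Maurey's random rounding, in the form developed for the Lasso by Barron and his coauthors; see [7].

**Proposition 2.4.** *If $\zeta\in\mathbb R^n$ is sub-Gaussian, there is a random variable $Y\ge0$ with $Ee^Y\le e^{2\kappa}$ such that*

$$\langle\zeta,Xh\rangle\le\tau\|h_{\Lambda^C}\|_1+2\sqrt\kappa\,\|h\|_2+\sqrt{2Y}\,\|Xh\|_2\qquad\forall h\in\mathbb R^m.$$

*Proof.* Put $\tau_j=2$ on $\Lambda$ and $\tau_j=\tau$ elsewhere. Let

$$Y=\sup_{v\in\prod_j\tau_j\mathbb Z}\Big\{\langle\zeta,Xv\rangle-\tfrac12\|Xv\|_2^2-\tfrac12\sum_j\tau_j|v_j|\Big\}.$$

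Summing over the lattice gives $Ee^Y\le\prod_j\coth(\tau_j^2/4)$. The logarithm of this product is at most $0.3\kappa+2\kappa/(e-1)\le2\kappa$.

Round each $h_j$ independently to one of its two neighbors in $\tau_j\mathbb Z$, so that the resulting vector $v$ has mean $h$. Then $E|v_j|=|h_j|$ and $\mathrm{Var}(v_j)\le\tau_j|h_j|$. The columns of $X$ are unit vectors, so averaging over $v$ yields

$$\langle\zeta,Xh\rangle\le\tfrac12\|Xh\|_2^2+\sum_j\tau_j|h_j|+Y.$$

Replace $h$ by $th$, divide by $t$ and minimize over $t>0$. Then use $\|h_\Lambda\|_1\le\sqrt\kappa\|h\|_2$. □

Accordingly, we fix $\epsilon\in(0,1/4]$ and require

$$\lambda\min_jw_j\ge(1+\epsilon)\tau\sqrt n. \tag{2.1}$$

The choice in [19] has $\lambda\min_jw_j>2\sqrt{n\log m}$, so it satisfies (2.1) whenever $\kappa\ge3$.

## 3 Estimation Error Bound

As in [19], a point $\hat x$ is stationary for (1.3) if

$$0\in\partial\|y-A\hat x\|_1+\lambda\big(\partial\|W\hat x\|_1-\gamma\,\partial\|W\hat x\|_2\big).$$

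The sequential linear programming method of [19] computes such points, whereas (1.4) concerns global minimizers.

For $s\ge1$ and $\theta>0$, let $\mathcal K_s=\{h:\|h\|_2\le1,\ \|h\|_1\le\sqrt s\}$ and

$$\nu_s=\max_{h\in\mathcal K_s}\|Xh\|_2,\qquad \phi_{s,\theta}=\min_{h\in\mathcal K_s,\ \|h\|_2=1}\ \frac1n\sum_i\min\{(Ah)_i^2,\theta^2\}.$$

**Remark 3.1.** The analysis in [19] uses a bound $\|Ah\|_1\ge Kn\|h\|_2$ on a cone of nearly sparse vectors. If this bound holds for the unit vectors of $\mathcal K_s$, then $\phi_{s,\theta}\ge K^2/4$ for $\theta=\nu_s^2/(2K)$. This follows from $\min\{|t|,\theta\}\ge|t|-t^2/(4\theta)$ and the Cauchy–Schwarz inequality.

**Theorem 3.2.** *Assume (1.1), (1.2) and (2.1). Let $\gamma\ge0$, $\delta\in(0,1)$, $D=\sqrt{4\kappa+2\log(2/\delta)}$ and*

$$\Gamma=\frac{\lambda\max_jw_j}{\sqrt n}(\sqrt\kappa+\gamma)+2\sqrt\kappa+\nu_sD,\qquad \alpha=\frac{\theta\,\Gamma}{\phi_{s,\theta}\sqrt n}.$$

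*Suppose that $\epsilon\tau\sqrt s\ge2\Gamma$ and $\phi_{s,\theta}>0$. With probability at least $1-\delta$, every stationary point of (1.3) satisfies*

$$\|\hat x-x^*\|_2\le r:=C\,\frac{\sigma\,\Gamma}{\phi_{s,\theta}\sqrt n}$$

*in each of the following cases:*

(i) *$\alpha\le\epsilon/82$ and $C=82/\epsilon$;*

(ii) *$\alpha\le\frac12\exp(-200\epsilon^{-6})$ and $C=1+4\epsilon$.*

*Proof.* We first locate the direction of the error. Use Lemma 2.2 and put $u_i=\mathrm{sgn}(z_i^\circ)$. These are independent uniform signs, and $u_i$ is a subgradient of $|\cdot|$ at $z_i$. Apply Proposition 2.4 to $u$. By Markov's inequality, $\sqrt{2Y}\le D$ with probability at least $1-\delta/2$. We work on this event.

Let $\hat x$ be stationary, put $h=\hat x-x^*$, and suppose that $\|h\|_2>r$. There are subgradients $\hat u_i$ of $|\cdot|$ at $z_i-(Ah)_i$ such that $A^T\hat u=\lambda(g_1-\gamma g_2)$, where $g_k\in\partial\|W\hat x\|_k$. We have

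$$\langle g_1,h\rangle\ge\|Wh_{\Lambda^C}\|_1-\|Wh_\Lambda\|_1,\qquad\|g_2\|_2\le\max_jw_j.$$

Monotonicity of the subdifferential gives $(u_i-\hat u_i)(Ah)_i\ge0$ for each $i$. Also $\|Xh\|_2\le\nu_s\max\{\|h\|_2,\|h\|_1/\sqrt s\}$. Hence

$$0\le\langle u-\hat u,Xh\rangle\le\Gamma\max\{\|h\|_2,\|h\|_1/\sqrt s\}-\epsilon\tau\|h_{\Lambda^C}\|_1. \tag{3.1}$$

If $\|h\|_1>\sqrt s\|h\|_2$, then (3.1) gives $\epsilon\tau\sqrt s\le\Gamma+\epsilon\tau\sqrt\kappa<2\Gamma$, contrary to assumption. Thus $e=h/\|h\|_2$ belongs to

$$\mathcal T=\{e\in\mathcal K_s:\ \|e\|_2=1,\ \epsilon\tau\|e_{\Lambda^C}\|_1\le\Gamma\},$$

and $\langle u-\hat u,Ae\rangle\le\sqrt n\,\Gamma$.

Next we bound this inner product from below. Take $\eta=1/2$ in case (i) and $\eta=\epsilon$ in case (ii). Define

$$f_i(t)=2\min\{\bar t,\ \eta^{-1}(\bar t-|z_i^\circ|)_+\},\qquad\text{where }\bar t=\min\{(u_it)_+,\theta r\}.$$

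If $f_i(r(Ae)_i)>0$, then $u_i(Ah)_i>|z_i|$, which forces $\hat u_i=-u_i$. Since $f_i(t)\le2|t|$, it follows that

$$\sum_if_i(r(Ae)_i)\le r\langle u-\hat u,Ae\rangle\le r\sqrt n\,\Gamma. \tag{3.2}$$

We have $f_i(t)=2\bar t$ when $|z_i^\circ|\le(1-\eta)\bar t$. Therefore $Ef_i(t)\ge(1-\eta)\min\{t^2,\theta^2r^2\}/(\sigma+\theta r)$. As $\theta r/\sigma=C\alpha$, every fixed $e\in\mathcal T$ satisfies

$$\sum_iEf_i(r(Ae)_i)\ge\frac{(1-\eta)C}{1+C\alpha}\,r\sqrt n\,\Gamma. \tag{3.3}$$

Let $Z$ be the supremum over $\mathcal T$ of the absolute difference between the left sides of (3.2) and (3.3). The function $f_i$ is $(2\chi_i/\eta)$-Lipschitz, where $\chi_i=\mathbf 1\{|z_i^\circ|\le\theta r\}$ and $P(\chi_i=1)\le C\alpha$. The vector $(\omega_i\chi_i/\beta)_i$ is sub-Gaussian with $\beta=1$ in case (i). By Lemma 2.3, the same holds with $\beta=\epsilon^3/10$ in case (ii).

Put $c_1=8\beta r\sqrt n/\eta$ and $c_2=\Gamma/\epsilon+2\sqrt\kappa$. Since $\mathcal T$ is symmetric, Lemma 2.1(a) and Proposition 2.4 give

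$$E\Phi(Z)\le E\Phi\big(c_1(c_2+\nu_s\sqrt{2Y'})\big),\qquad Ee^{Y'}\le e^{2\kappa}.$$

Choose $\Phi(t)=\exp\{(t/c_1-c_2)_+^2/(2\nu_s^2)\}$, so that $E\Phi(Z)\le e^{2\kappa}$. With probability at least $1-\delta/2$,

$$Z\le c_1(c_2+\nu_sD)\le\frac{10\beta}{\eta\epsilon}\,r\sqrt n\,\Gamma.$$

Together with (3.2) and (3.3), this yields

$$\frac{(1-\eta)C}{1+C\alpha}\le1+\frac{10\beta}{\eta\epsilon}.$$

In case (i), the left side is at least $20.5/\epsilon$ and the right side is $1+20/\epsilon$. In case (ii), the left side is at least $(1+2\epsilon)/(1+\epsilon/2)$ and the right side is $1+\epsilon$. Both are contradictions. □

**Remark 3.3.** The constant in [19, Theorem 3.6] does not depend on the number $K$ of Remark 3.1, although $K\to0$ is allowed there. Some such dependence is necessary.

Let $m=n=2d$, let $H$ be a $d\times d$ Hadamard matrix, and put

$$J=\frac1{\sqrt d}\begin{pmatrix}0&H\\-H^T&0\end{pmatrix},\qquad X=\sqrt{1-n^{-1/2}}\,I+n^{-1/4}J.$$

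Then $G=I$. Take $W=I$ and $\kappa=4$. The inequality $\|Jh\|_1\ge\sqrt d\,\|h\|_2^2/\|h\|_1$ shows that $K$ is at least of order $n^{-1/4}$. So conditions (3.5) and (3.6) of [19] hold for large $n$.

A shift $t$ of the standard Cauchy law has Kullback–Leibler divergence $\log(1+t^2/4)$ [8]. Two signals that differ by $n^{-1/4}$ in one coordinate therefore have divergence $\mathrm{KL}\le\log(1+\sqrt n/4)+1/4$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $e^{-\mathrm{KL}}/2$. At one of these signals, any estimator thus errs by at least $n^{-1/4}/2$ with probability at least of order $n^{-1/2}$. This contradicts the stated bound, whose failure probability is $O(1/n)$. The cause is the second case of [19, Lemma 2.4], which fails for a vector with one large entry.

From now on, asymptotic statements refer to a sequence of problems with $\kappa\to\infty$ and $m/\kappa\to\infty$. We use two conditions, in which $0<\phi\le1\le\nu$ are arbitrary constants.

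**(D1)** For some integers $k_0\le m$ with $k_0/\kappa\to\infty$, every $k_0$-sparse $v$ satisfies $\phi\|v\|_2^2\le\|Xv\|_2^2\le\nu^2\|v\|_2^2$.

**(D2)** For some integers $n_0\le n$ with $n_0/R^2\to\infty$, the largest operator norm of an $n_0\times k_0$ submatrix of $X$ tends to zero.

Condition (D2) is a spreadness condition of the type used in [12]. Separating the $n_0$ largest entries shows that, for every $k_0$-sparse $v$,

$$Xv=v'+v'',\qquad\|v'\|_\infty\le\nu\|v\|_2/\sqrt{n_0},\qquad\|v''\|_2=o(1)\|v\|_2, \tag{3.4}$$

where $v'$ and $v''$ have disjoint supports.

**Corollary 3.4.** *Assume (D1), (D2) and $\log(1/\delta)=O(R^2)$. Let $W=I$, $\gamma\in[0,1]$ and $\lambda=(1+\epsilon)\tau\sqrt n$. With probability at least $1-\delta$, every stationary point of (1.3) satisfies*

$$\|\hat x-x^*\|_2\le(1+6\epsilon+o(1))\,\frac{\sigma}{\phi\sqrt n}\Big(\sqrt{2\kappa L}+\nu\sqrt{2\log(1/\delta)}\Big).$$

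*Proof.* Take $s=\sqrt{\kappa k_0}$ and $\theta=\nu\sqrt{n/n_0}$. Split $h\in\mathcal K_s$ into blocks $h^1,h^2,\dots$ of $k_0$ entries, in decreasing order of magnitude. Then $\sum_{i\ge2}\|h^i\|_2\le\sqrt{s/k_0}=o(1)$, so $\nu_s\le\nu+o(1)$.

Truncation is 1-Lipschitz, so (3.4) applied to $h^1$ gives $\phi_{s,\theta}\ge\phi-o(1)$. Thus $\Gamma=O(R)=o(\tau\sqrt s)$ and $\alpha=O(R/\sqrt{n_0})=o(1)$. Apply Theorem 3.2(ii). □

## 4 Algorithm and Minimax Analysis

The factor $1/\phi$ in Corollary 3.4 is generally not optimal. We begin with a lower bound and then construct an estimator that matches it.

### 4.1 A lower bound for every design

The Laplace density $e^{-|t|/\sigma}/(2\sigma)$ satisfies (1.2). We use the change of measure familiar from Wolfowitz's strong converse for channel coding.

**Lemma 4.1.** *Let $P_b$ be the law of $b+z$, where the $z_i$ are independent standard Laplace variables, or independent standard Gaussian variables. If $\|b-b'\|_2\le d$, then for every event $\mathcal E$ and $t>0$,*

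$$P_b(\mathcal E)\le e^{d^2/2+td}P_{b'}(\mathcal E)+e^{-t^2/2}.$$

*Proof.* Put $\Delta=b-b'$. In the Laplace case, the log-likelihood ratio under $P_b$ is $\sum_i(|z_i+\Delta_i|-|z_i|)$. Its $i$th term is bounded in absolute value by $|\Delta_i|$ and has mean $|\Delta_i|+e^{-|\Delta_i|}-1\le\Delta_i^2/2$. By Hoeffding's inequality, the sum exceeds $d^2/2+td$ with probability at most $e^{-t^2/2}$. In the Gaussian case the log-likelihood ratio is $N(\|\Delta\|_2^2/2,\|\Delta\|_2^2)$, and the same bound holds. □

**Theorem 4.2.** *For each $\epsilon\in(0,1)$ there is $q_0$ with the following property. Let $m/\kappa\ge q_0$ and $0<\delta\le1-\epsilon$. Let $A$ be any matrix with column norms at most $\sqrt n$, and let $z/\sigma$ be as in Lemma 4.1. For every estimator there is a $\kappa$-sparse $x^*$ such that*

$$P\Big(\|\hat x-x^*\|_2>(1-\epsilon)\frac\sigma{\sqrt n}\big(\sqrt{2\kappa L}+\sqrt{2\log(1/\delta)}\big)\Big)>\delta.$$

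*Proof.* Rescale so that $\sigma=1$, and put $\hat b=\sqrt n\,\hat x$. Let $\eta=\epsilon/4$, $l=\lceil\eta^{-2}\rceil$ and $q=\lfloor m/\kappa\rfloor$. Fix $t>0$ with $(l+1)e^{-t^2/2}\le\eta^4/2$. Put $\mu_0=\sqrt{2\log q}-t$, which is positive for large $q_0$.

Take disjoint blocks $B_1,\dots,B_\kappa\subset[m]$ of size $q$. Let $v$ have one nonzero entry in each $B_k$, equal to $\omega_k$ and placed at an independent uniform position $j_k$. Let $\hat T_k$ index the $l$ entries of $\hat b_{B_k}$ of largest magnitude. Denote by $\mathcal E_v$ the event that $j_k\in\hat T_k$ for at most $\eta^2\kappa$ values of $k$. On this event,

$$|\langle\hat b,v\rangle|\le\eta\sqrt\kappa\,\|\hat b\|_2+\sum_k\|\hat b_{B_k}\|_2/\sqrt l\le2\eta\sqrt\kappa\,\|\hat b\|_2,$$

and therefore

$$\|\hat b-\mu v\|_2\ge\sqrt{1-4\eta^2}\;\mu\sqrt\kappa\qquad\forall\mu\ge0. \tag{4.1}$$

Compare $P_{\mu_0Xv}$ with the law obtained by deleting the $k$th nonzero entry of $v$. Under the latter law, $\hat T_k$ is independent of $j_k$. Lemma 4.1 gives

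$$E_vP_{\mu_0Xv}(j_k\in\hat T_k)\le e^{\mu_0^2/2+t\mu_0}\,l/q+e^{-t^2/2}\le\eta^4/2.$$

Two applications of Markov's inequality show that $P_{\mu_0Xv}(\mathcal E_v)\ge1-\eta$ for all but a fraction $\eta/2$ of the vectors $v$. Since $E_v\|Xv\|_2^2\le\kappa$, a fraction at least $\eta/(1+\eta)$ satisfy $\|Xv\|_2^2\le(1+\eta)\kappa$. Fix $v$ with both properties.

Put $d=(\sqrt{2\log(1/\delta)}-t)_+$ and $\mu_1=\mu_0+d/\sqrt{(1+\eta)\kappa}$. If $d=0$, then $P_{\mu_1Xv}(\mathcal E_v)\ge1-\eta>\delta$. Otherwise Lemma 4.1 gives

$$1-\eta\le(\eta/\delta)P_{\mu_1Xv}(\mathcal E_v)+\eta,$$

so again $P_{\mu_1Xv}(\mathcal E_v)>\delta$. Take $x^*=\mu_1v/\sqrt n$. By (4.1), on $\mathcal E_v$ we have

$$\sqrt n\,\|\hat x-x^*\|_2\ge(1-\eta)\big(\sqrt{2\kappa\log q}+\sqrt{2\log(1/\delta)}-2t\sqrt\kappa\big).$$

This implies the claim for large $q_0$. □

Thus both terms in Corollary 3.4 have the optimal constant in the limit $\phi,\nu\to1$ and $\epsilon\to0$.

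### 4.2 Clusters and containers

Assume (D1). Fix $\eta\in(0,1/4)$, put $p=\eta^2/9$, and choose an integer $b$ with $(1-p)^b\le p$. In the rest of this section, constants in $O(\cdot)$ may depend on $\eta,\phi,\nu$. Statements hold for all sufficiently late members of the sequence, uniformly in $x^*$ and in the noise law.

If $v$ is $k_0$-sparse and $|J|\le k_0$, then $\|(Gv)_J\|_2\le\nu^2\|v\|_2$. Consequently, for such $v$ and any $F\subset[m]$,

$$\#\{j:(Gv)_j^2\ge t\}\le\frac{\nu^4\|v\|_2^2}t,\qquad\#\Big\{j:\sum_{i\in F}G_{ij}^2\ge t\Big\}\le\frac{\nu^4|F|}t, \tag{4.2}$$

whenever the respective right side is less than $k_0$.

Join distinct indices $i,j$ by an edge if $|G_{ij}|>p^3/2$. By (4.2), this graph has bounded degree. Let $F^+$ be the set of indices within graph distance $b$ of $F$, so that $|F^+|=O(|F|)$. A *cluster* is a nonempty connected set of at most $b$ indices. Each index lies in $O(1)$ clusters.

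A graph of this kind is used for variable selection by Jin, Zhang and Zhang [14]. In our setting, the correlations omitted from the graph can still have operator norm of order one. The next lemma confines their effect to a set drawn from a small family. Encoding such a set by a short fingerprint is an idea taken from the container method [2].

**Lemma 4.3.** *There is a family $\mathcal U$ of subsets of $[m]$, each of size $O(\kappa)$, with $\log|\mathcal U|\le\eta^2R^2$ and the following property. For every $T$ with $|T|\le2\kappa$ and every $g$ supported in $T$, there are $U\in\mathcal U$ and a family $\mathcal P$ of disjoint clusters inside $T$ such that*

$$T\setminus\bigcup_{c\in\mathcal P}c\ \subset\ U,\qquad\sum_{c\in\mathcal P}\|(Gg)_c-G_cg_c\|_2^2\le\eta^2\|g\|_2^2.$$

*Proof.* Let $\Delta=1/(p\sqrt\kappa)$. Consider all triples $F,B\subset[m]$, $v\in\Delta\mathbb Z^m$ with

$$|F|+|B|+\|v\|_1/\Delta\le8p\kappa,\qquad\|v\|_2\le2/p. \tag{4.3}$$

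To each triple attach the set

$$U_0=F\cup B\cup\mathrm{supp}(v)\cup\Big\{j:\sum_{i\in F}G_{ij}^2\ge p^5/2\Big\}\cup\{j:(Gv)_j^2\ge p/\kappa\},$$

and let $\mathcal U$ consist of the sets $U_0^+$. By (4.2), they have size $O(\kappa)$. With $k=\lfloor8p\kappa\rfloor$, there are at most $\binom{4m+k}k$ triples. Hence $\log|\mathcal U|\le(8p+o(1))R^2\le\eta^2R^2$.

Now fix $T$ and $g$, with $\|g\|_2=1$. For $j\in T$, let $c(j)$ be its component in the graph induced on $T$. Put each element of $T$ in $F$ independently with probability $p$. Obtain $v$ by independent unbiased rounding of the entries of $g$ to their neighbors in $\Delta\mathbb Z$. Define

$$e_j=\sum_{i\in T\setminus c(j)}G_{ij}g_i,\qquad\tilde e_j=\sum_{i\in T\setminus c(j)}G_{ij}v_i,\qquad q_j=\sum_{i\in T\setminus c(j)}G_{ij}^2.$$

Every $G_{ij}$ in these sums has absolute value at most $p^3/2$. Let $B$ consist of those $j\in T$ for which one of the following holds:

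1. $q_j\le p^4$ and $(\tilde e_j-e_j)^2>p/\kappa$;
2. $q_j>p^4$ and $\sum_{i\in F}G_{ij}^2<p^5/2$;
3. $|c(j)|>b$ and $j\notin F^+$.

Each event has probability at most $p$. For the first, use Chebyshev's inequality and $\mathrm{Var}(\tilde e_j)\le q_j\Delta^2\le p^2/\kappa$. For the second, $\sum_{i\in F\setminus c(j)}G_{ij}^2$ has mean $pq_j$ and variance at most $p^7q_j/4$, so the probability is at most $p^5/q_j$. For the third, at least $b$ elements of $T$ lie within distance $b$ of $j$.

Only one of the first two cases can apply to a given $j$, so $E|B|\le4p\kappa$. Also $E|F|\le2p\kappa$ and $E\|v\|_1/\Delta=\|g\|_1/\Delta\le2p\kappa$. Moreover, $\|v\|_2\le1+\sqrt{2\kappa}\,\Delta\le2/p$ always. Some outcome therefore satisfies (4.3). Fix it, put $U=U_0^+$, and let $\mathcal P$ be the family of components of $T$ that are not contained in $U$.

A component with more than $b$ elements lies in $F^+\cup B\subset U$. A component with at most $b$ elements that meets $U_0$ also lies in $U$. So each $c\in\mathcal P$ is a cluster disjoint from $U_0$.

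Let $j\in c\in\mathcal P$. Since $j\notin U_0$, the failure of event 2 forces $q_j\le p^4$. The failure of event 1 then gives $|\tilde e_j-e_j|\le\sqrt{p/\kappa}$. As $v_c=0$, we also have $|\tilde e_j|=|(Gv)_j|<\sqrt{p/\kappa}$. Hence

$$\sum_{c\in\mathcal P}\|(Gg)_c-G_cg_c\|_2^2=\sum_{c\in\mathcal P}\sum_{j\in c}e_j^2\le2\kappa\cdot\frac{4p}\kappa\le\eta^2.\qquad\square$$

### 4.3 The recentering algorithm

Define a smoothed LAD score by

$$\psi(t)=\tanh\frac t{\eta\sigma},\qquad\xi(x)=X^T\psi(y-Ax),$$

where $\psi$ acts entrywise. For a cluster $c$, define the excess

$$\mathrm{ex}_c(x)=\Big(\|G_c^{-1}\xi(x)_c\|_2-(1+\eta)\sqrt{2\Psi|c|}\Big)_+.$$

**Algorithm 4.4.** *Recentered penalized LAD*

**Step 1.** Compute a stationary point $\tilde x$ of (1.3) with $W=I$, $\lambda=\frac54\tau\sqrt n$ and any $\gamma\in[0,1)$. Put $r_0=8\nu\sigma R/(\phi\sqrt n)$.

**Step 2.** Let $\mathcal C$ be the set of all $x$ with $\|x-\tilde x\|_2\le r_0$ such that, for some $S\supset\mathrm{supp}(x)$ with $|S|=\kappa$,

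$$\max_{U\in\mathcal U}\|\xi(x)_{U\cup S^+}\|_2\le4\nu\eta R, \tag{4.4}$$

$$\max_{\mathcal P}\Big(\sum_{c\in\mathcal P}\mathrm{ex}_c(x)^2\Big)^{1/2}\le\eta R. \tag{4.5}$$

Here $\mathcal P$ runs over the families of disjoint clusters of total size at most $2\kappa$.

**Step 3.** Output the center $\hat x$ of the smallest ball containing $\mathcal C$. If $\mathcal C$ is empty, output $\tilde x$.

### 4.4 Minimax analysis

We assume (D1), (D2) and $A^T\mathbf 1_n=0$. In the proofs we rescale so that $\sigma=1$. Centering is used only in the first step of the next proof, and that step does not need it if the noise is symmetric.

**Lemma 4.5.** *There is $c_0=c_0(\eta,\phi,\nu)>0$ such that, with probability at least $1-e^{-c_0R^2}$, the point $x^*$ satisfies (4.4) with $S=\Lambda$, and (4.5).*

*Proof.* By centering, $\xi(x^*)=X^T\zeta$ with $\zeta_i=\psi(z_i)-E\psi(z_1)$. These variables are independent and centered, and they lie in an interval of length 2. So $\zeta$ is sub-Gaussian by Hoeffding's lemma.

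For $J=U\cup\Lambda^+$, the function $\zeta\mapsto\|(X^T\zeta)_J\|_2$ is convex and $\nu$-Lipschitz. Its mean is at most $\sqrt{|J|}=o(R)$. By Lemma 2.1(b) and a union bound over $\mathcal U$, (4.4) fails with probability at most $\exp\{-(1-o(1))\eta^2R^2\}$.

For a cluster $c$, put $t_c=|c|\lambda_{\min}(G_c)$. Taking least eigenvectors shows that a disjoint family of clusters with $t_c\le t$ has at most $N(t)$ members. Each cluster meets $O(1)$ others, so (1.5) gives

$$\#\{c:t_c\le t\}=O(N(t))=O(\kappa e^{t\Psi}).$$

Integrating this bound against $(1+\eta)\Psi e^{-(1+\eta)\Psi t}\,dt$ yields

$$\sum_ce^{-(1+\eta)\Psi t_c}=O(\kappa). \tag{4.6}$$

The vector $G_c^{-1/2}(X^T\zeta)_c$ is sub-Gaussian. Let $Z_c$ be its norm. Integrating its moment generating function against a Gaussian density gives

$$E\exp\frac{Z_c^2}{2(1+\eta)}\le(1+1/\eta)^{b/2}.$$

Since $\|G_c^{-1}\xi(x^*)_c\|_2\le Z_c/\sqrt{\lambda_{\min}(G_c)}$, we have

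$$\mathrm{ex}_c(x^*)^2\le\frac1\phi\big(Z_c^2-2(1+\eta)^2\Psi t_c\big)_+\le\frac{2(1+\eta)}\phi\exp\Big\{\frac{Z_c^2}{2(1+\eta)}-(1+\eta)\Psi t_c\Big\}.$$

By (4.6), the left side of (4.5) at $x^*$ has mean $O(\sqrt\kappa)=o(R)$. It is a convex, $(\nu/\phi)$-Lipschitz function of $\zeta$. Lemma 2.1(b) completes the proof. □

**Lemma 4.6.** *Let $\mu=E\psi'(z_1)$. Then $\mu\ge(1-2\eta)/\sigma$. With probability at least $1-e^{-R^2}$,*

$$\big\|\big(\xi(x)-\xi(x^*)+\mu\sqrt n\,G(x-x^*)\big)_T\big\|_2=o(R)$$

*uniformly over $|T|\le2\kappa$ and $\kappa$-sparse $x$ with $\|x-x^*\|_2\le2r_0$.*

*Proof.* The function $\psi'$ is even and decreases on $[0,\infty)$. By Lemma 2.2,

$$\mu\ge\int_0^\infty\frac{\psi'(t)}{(1+t)^2}\,dt\ge\int_0^\infty\psi'(t)(1-2t)\,dt=1-2\eta\log2.$$

Put $t=A(x-x^*)$. Since $\psi'$ and $\psi''$ are bounded,

$$\psi(z_i-t_i)=\psi(z_i)-\psi'(z_i)t_i+O(\min\{t_i^2,|t_i|\}).$$

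By (3.4), the vector of remainders has norm $O(R^2/\sqrt{n_0})+o(R)=o(R)$. By (D1), its contribution to $\xi(x)_T$ is also $o(R)$. It remains to show that

$$\sum_i(\psi'(z_i)-\mu)(Xv)_i(Xg)_i=o(1) \tag{4.7}$$

uniformly over $2\kappa$-sparse unit vectors $v,g$.

The form is bilinear. At the cost of a factor 2, it suffices to consider $1/4$-nets on each pair of supports, which give $e^{O(R^2)}$ pairs in all. For one pair, split $Xv=v'+v''$ as in (3.4). The contribution of $v''$ is $o(1)$ for every $z$. The contribution of $v'$ has independent centered terms, and $\sum_i(v_i')^2(Xg)_i^2\le\nu^4/n_0$. Hoeffding's inequality and a union bound make it $O(R/\sqrt{n_0})=o(1)$ for all pairs, with probability at least $1-e^{-R^2}$. □

We can now prove the main theorem.

**Theorem 4.7.** *Let $\kappa\to\infty$, $m/\kappa\to\infty$, $\delta\le1/2$ and $\log(1/\delta)=o(\kappa\log(m/\kappa))$. Suppose that $A$ has centered columns and satisfies (D1) and (D2). Then*

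$$\mathcal M_\delta(A)=(1+o(1))\,\frac2a\sqrt{\frac{2\kappa\Psi}n}.$$

*More precisely, there is $C_0=C_0(\phi,\nu)$ such that, for each fixed $\eta\in(0,1/4)$, the output of Algorithm 4.4 eventually satisfies*

$$\|\hat x-x^*\|_2\le(1+C_0\eta)\,\frac2a\sqrt{\frac{2\kappa\Psi}n} \tag{4.8}$$

*with probability at least $1-\delta$ under every model (1.1)–(1.2).*

*Proof.* We start with the upper bound. Corollary 3.4, with $\epsilon=1/4$, gives $\|\tilde x-x^*\|_2\le r_0$ with probability at least $1-e^{-R^2}$. Intersect this event with those of Lemmas 4.5 and 4.6. The intersection eventually has probability at least $1-\delta$. On it, $x^*\in\mathcal C$, and all of $\mathcal C$ lies within $2r_0$ of $x^*$.

We bound the diameter of $\mathcal C$. Let $x,x'\in\mathcal C$ be distinct, with associated sets $S,S'$. Put

$$T=S\cup S',\qquad h=\mu\sqrt n\,(x-x'),\qquad d=\xi(x')-\xi(x).$$

Lemma 4.6 gives $\|(d-Gh)_T\|_2=o(R)$. Let $g$ be supported in $T$, with $g_T=G_T^{-1}h_T$. Then $\|g\|_2\le\|h\|_2/\phi$ and

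$$\|h\|_2^2=\langle Gh,g\rangle\le\langle d,g\rangle+o(R)\|h\|_2. \tag{4.9}$$

Apply Lemma 4.3 to $T$ and $g$, obtaining $U$ and $\mathcal P$. Both $x$ and $x'$ satisfy (4.4), so $\|d_U\|_2\le8\nu\eta R$. For $c\in\mathcal P$, we have $\langle d_c,g_c\rangle=\langle G_c^{-1}d_c,G_cg_c\rangle$ and $(Gg)_c=h_c$. Hence

$$\langle d,g\rangle\le\frac{8\nu\eta R}\phi\|h\|_2+\Big(\sum_{c\in\mathcal P}\|G_c^{-1}d_c\|_2^2\Big)^{1/2}\Big(1+\frac\eta\phi\Big)\|h\|_2. \tag{4.10}$$

Every $c\in\mathcal P$ meets $S$ or $S'$, so it is contained in $S^+$ or in $(S')^+$. In the first case we use

$$\|G_c^{-1}d_c\|_2\le(1+\eta)\sqrt{2\Psi|c|}+\mathrm{ex}_c(x')+\|\xi(x)_c\|_2/\phi.$$

In the second case we use the same bound with $x$ and $x'$ exchanged. Since $\sum_{c\in\mathcal P}|c|\le2\kappa$, conditions (4.4) and (4.5) give

$$\Big(\sum_{c\in\mathcal P}\|G_c^{-1}d_c\|_2^2\Big)^{1/2}\le2(1+\eta)\sqrt{\kappa\Psi}+2\eta R+\frac{8\nu\eta R}\phi. \tag{4.11}$$

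Combine (4.9)–(4.11) with $R\le\sqrt{\kappa\Psi}$ and $\mu\ge1-2\eta$. This yields

$$\mathrm{diam}\,\mathcal C\le2(1+C_0\eta)\sqrt{\kappa\Psi/n},$$

where $C_0$ depends only on $\phi$ and $\nu$. Since $x^*\in\mathcal C$, Jung's theorem gives (4.8). As $\eta$ is arbitrary, the upper bound on $\mathcal M_\delta(A)$ follows.

We turn to the lower bound. We have $N(t)=0$ for $t<\phi$ and $N(t)=m$ for $t\ge1$. So there is $t\in[\phi,1]$ with $\log(N(t)/\kappa)\ge t(\Psi-1)$. By (D1), the vectors counted by $N(t)$ have at most $1/\phi$ nonzero entries. Therefore $m'\ge\phi N(t)$ of them have a common support size $k\le1/\phi$.

Scale these vectors to have norm $\sqrt{k/t}$, and let $V$ be the matrix with them as columns. The columns of $V$ are orthogonal, and those of $AV$ have norm at most $\sqrt n$. Put $\kappa'=\lfloor\kappa/k\rfloor$. If $\beta$ is $\kappa'$-sparse, then $V\beta$ is $\kappa$-sparse.

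Given an estimator $\hat x$, let $V\hat\beta$ be its orthogonal projection onto the range of $V$. Then

$$\|\hat x-V\beta\|_2\ge\sqrt{k/t}\,\|\hat\beta-\beta\|_2.$$

Since $m'/\kappa'\ge\phi N(t)/\kappa\to\infty$, Theorem 4.2 applies to $AV$ with Laplace noise. As $k\kappa'/\kappa\to1$, it gives

$$\mathcal M_\delta(A)\ge(1-o(1))\sqrt{\frac{2k\kappa'\log(m'/\kappa')}{tn}}\ge(1-o(1))\sqrt{\frac{2\kappa\Psi}n}.\qquad\square$$

**Remark 4.8.** Only vectors with at most $1/\phi$ nonzero entries affect $\Psi$. If $\phi\ge1/2$, then $N(t)=0$ for $t<1$, so $\Psi=L$. In general, $L\le\Psi\le L\max\{1,1/(2\phi)\}$.

## 5 Applications

### 5.1 Stationary designs

Let $\Sigma$ be a fixed infinite Toeplitz correlation matrix whose spectrum lies in a compact subset of $(0,\infty)$. Let $\lambda_k$ be the infimum of $v^T\Sigma v$ over $k$-sparse unit vectors, and put $t_*=\min_kk\lambda_k$.

**Proposition 5.1.** *Let $Z$ have $n$ independent centered Gaussian rows whose covariance is the leading $m\times m$ block of $\Sigma$. Obtain $A$ by centering and normalizing the columns of $Z$. If $\kappa L=o(n)$, then with probability tending to one, (D1) and (D2) hold and $\Psi=(1+o(1))L/t_*$. For $\Sigma_{ij}=\varrho^{|i-j|}$ with $0\le\varrho<1$,*

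$$t_*=\min\{1,\ 2(1-\varrho)\}.$$

*Proof.* Choose $k_0\le m$ and $n_0$ with $k_0/\kappa\to\infty$, $n_0/R^2\to\infty$ and $k_0\log(em/k_0)+n_0=o(n)$. The singular values of an $l\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ [9, Theorem II.13].

Union bounds now show that $\|Zv\|_2^2=(1+o(1))\,n\,v^T\Sigma v$ uniformly over $k_0$-sparse $v$, and that all $n_0\times k_0$ submatrices of $Z$ have norm $o(\sqrt n)$. The same bound for the row $\mathbf 1_n^TZ/\sqrt n$ shows that centering changes each $n\times k_0$ submatrix by $o(\sqrt n)$ in norm. The normalizing factors are then uniformly $1+o(1)$. So these statements also hold for $A$, which proves (D1) and (D2).

For fixed $t<t_*$, it follows that $N(t)=0$ eventually. For fixed $t>t_*$, disjoint translates of one finitely supported vector give $N(t)\ge c_tm$ with $c_t>0$. This proves the formula for $\Psi$.

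For $\Sigma_{ij}=\varrho^{|i-j|}$, we have $\lambda_1=1$ and $\lambda_2=1-\varrho$. The spectral bound $\lambda_k\ge(1-\varrho)/(1+\varrho)$ gives $k\lambda_k\ge2(1-\varrho)$ for $k\ge4$.

For three indices with successive correlations $\varrho_1,\varrho_2\le\varrho$, the inverse correlation matrix has quadratic form

$$x_2^2+\frac{(x_1-\varrho_1x_2)^2}{1-\varrho_1^2}+\frac{(x_3-\varrho_2x_2)^2}{1-\varrho_2^2}\le\frac{1+2\varrho}{1-\varrho^2}\|x\|_2^2\le\frac{3\|x\|_2^2}{2(1-\varrho)}.$$

Here we used $(|x_i|+\varrho|x_2|)^2\le(1+2\varrho)(x_i^2+\varrho x_2^2/2)$. Thus $3\lambda_3\ge2(1-\varrho)$ as well. □

The experiments in [19] use $\varrho=1/2$, which is exactly the transition point. For this covariance, the bound of Corollary 3.4 is about $3\sigma\sqrt{2\kappa L/n}$. Theorem 4.7 lowers it to the optimal value $\sigma\sqrt{2\kappa L/n}$.

### 5.2 Gaussian noise

**Corollary 5.2.** *Let $z\sim N(0,I_n)$, $\kappa\to\infty$ and $m/\kappa\to\infty$. Under (D1) alone,*

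$$\inf_{\hat x}\ \sup_{\|x^*\|_0\le\kappa}E\|\hat x-x^*\|_2^2=(2+o(1))\frac{\kappa\Psi}n.$$

*Proof.* For the lower bound, repeat the last part of the proof of Theorem 4.7, using the Gaussian case of Theorem 4.2 with $\delta=1-\epsilon$. Then let $\epsilon\to0$.

For the upper bound, run Algorithm 4.4 with $\psi(t)=t$, and let $\tilde x$ be a least squares estimator over $\kappa$-sparse vectors. Comparing its objective value with that of $x^*$ gives

$$\sqrt n\,\|\tilde x-x^*\|_2\le2\phi^{-1}\max_{|T|\le2\kappa}\|(X^Tz)_T\|_2.$$

By Lemma 2.1(b) and a union bound, the right side has fourth moment $O(R^4)$. It is also at most $C_1R$ with probability tending to one, for some $C_1=C_1(\phi,\nu)$. Take $r_0=C_1R/\sqrt n$.

The proof of Lemma 4.5 applies with $\zeta=z$. The expansion in Lemma 4.6 is exact, with $\mu=1$. Hence (4.8) holds with $2/a$ replaced by 1, with probability tending to one.

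The center of the smallest enclosing ball lies in the closed convex hull of $\mathcal C$, so $\|\hat x-\tilde x\|_2\le r_0$ always. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(R^2/n)$ to the risk. Finally, let $\eta\to0$. □

## 6 Conclusions

For well-conditioned, well-spread standardized designs, the best possible form of the error bound (1.4) is $(2/a)\sqrt{2\kappa\Psi/n}$ to first order. The design enters only through the number of disjoint small groups of nearly dependent columns. With a suitable penalty level, every stationary point of (1.3) attains the optimal rate, and Algorithm 4.4 attains the optimal constant up to an arbitrarily small factor.

We leave open whether this constant can be attained in polynomial time for all such designs. We also leave open the exact error for correlated designs when $\log(1/\delta)$ is comparable to $\kappa\log(m/\kappa)$.
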